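\documentclass{amsart}
\usepackage{amsmath,amssymb,bbm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\tP{\widetilde{\mathbb{P}}}
\def\tE{\widetilde{\mathbb{E}}}
\def\ind{\mathbbm{1}}
\def\dd{\mathrm{d}}
\def\U{\mathbf{U}}
\def\bu{\mathbf{u}}
\def\be{\mathbf{e}}
\def\oU{\overline{U}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}

\title[SQF beyond two exponential queues]{Shortest Queue First beyond two exponential queues: series solution and tail asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

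\begin{document}

\begin{abstract}
A single server attends to $N\geq2$ queues with independent Poisson arrivals, and always works on the non-empty queue holding the least work. Guillemin and Simonian solved this model for two queues with exponential service times. We lift both restrictions. At any stable load, the stationary law is the sum of a series built from scale functions. This holds for arbitrary service time laws if $N=2$ and, through a recursion on the number of queues, for atomless laws if $N\geq3$. Under a Cram\'er-type condition, the workload tail of a queue with non-lattice service times is equivalent to a positive multiple of its tail under lowest priority. It is of order $u^{-p}e^{-\theta u}$ with $p\in\{0,1/2,3/2\}$, and we identify the constant. The equivalence fails against heavy-tailed competitors. If the jobs of one queue have an exponential moment and the remaining jobs have a regularly varying tail of index $-\alpha<-1$, the tail of that queue is $\exp(-(C+o(1))\log^2u)$ with an explicit $C$, whereas lowest priority gives at least a power tail.
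\end{abstract}

\maketitle

\section{Introduction}

We consider $N\geq2$ parallel queues sharing one server of unit speed. Jobs of class $i$ join queue $i$ according to a Poisson process of rate $\lambda_i>0$, and their service times have law $B_i$ on $(0,\infty)$. All arrival processes and service times are independent, and the total load $\varrho$ is less than $1$. Let $U_i$ be the workload of queue $i$. Under the \emph{Shortest Queue First} (SQF) policy,
\begin{itemize}
\item the server works, preemptively, on the queue with the smallest positive workload, a tie going to the lowest index;
\item it rests only when all queues are empty.
\end{itemize}

The policy comes from packet scheduling, where its purpose is to protect smooth flows from bursty ones without labelling them (see \cite{GS1} and its references). A link usually carries more than two flows, and their burstiness is reflected in the laws $B_i$. This leads to the following question.

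\begin{problem}\label{pb}
For $N$ queues and non-exponential service times, find the stationary law of $\U=(U_1,\dots,U_N)$ and the behavior of $\P(U_1>u)$ for large $u$. Decide whether this tail is comparable to that of $\oU_1$, the workload of queue $1$ when it has the lowest preemptive Head-of-Line (HoL) priority.
\end{problem}

The closest earlier results known to us are these.
\begin{itemize}
\item[-] Guillemin and Simonian \cite{GS1} derive functional equations for $N=2$ and general service times, and solve them for two identical exponential classes. They obtain a series for the Laplace transform (their Theorem 5.1) and three tail regimes, each of the same order as under HoL (their Theorem 5.4). In \cite{GS2} they treat two different exponential classes. Both papers rely on a cubic curve which is specific to that setting.
\item[-] Atar and Cohen \cite{AC} study a version with $N$ queues and exponential service times in heavy traffic. The limit is a Walsh Brownian motion: in each long excursion, one queue becomes dominant.
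\item[-] For static priorities, exponential and non-exponential regimes of the low-priority waiting time are analyzed by Abate and Whitt \cite{AW}. For max-weight policies, Jagannathan et al.\ \cite{JMMT} show that a heavy-tailed class passes a power tail on to a light-tailed one.
\end{itemize}

We prove three results on Problem~\ref{pb}.
\begin{enumerate}
\item Theorem~\ref{series} expresses the stationary law as a series whose terms decrease faster than geometrically on bounded sets. For $N=2$ the laws $B_i$ are arbitrary and all kernels are explicit, so this solves the general model set up in \cite{GS1}. For $N\geq3$ the laws are assumed atomless and the kernels are computed recursively.
\item Theorem~\ref{light} shows, for every $N$, that $\P(U_1>u)/\P(\oU_1>u)$ has a positive limit, identifies this limit, and gives an equivalent of both tails. It assumes that $B_1$ is non-lattice and that a Cram\'er-type condition holds, as is the case for all phase-type or gamma laws.
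\item Theorem~\ref{heavy} shows that the finiteness of the moments of $U_1$ depends on $B_1$ only. If $B_1$ has an exponential moment, and the other jobs taken together have a regularly varying tail of index $-\alpha<-1$, it gives
\[
\log\P(U_1>u)\sim-\frac{\alpha-1}{2\log\chi}\,\log^2u,\qquad \chi=1+\frac{\varrho_1}{1-\varrho+\varrho_1},
\]
where $\varrho_1$ is the load of class $1$. In this case SQF and HoL are not comparable.
\end{enumerate}
The comparison with HoL and the use of a root of the kernel are taken from \cite{GS1}. We also use standard tools: level crossing \cite{BP}, exponential change of measure and harmonic functions \cite{As,FM}, and drift inequalities \cite{GZ}.

Section~\ref{MF} fixes the Markovian framework, and Section~\ref{SE} constructs the series. Section~\ref{AP} studies transforms and their singularities. The tail results are proved in Section~\ref{TW}, and Section~\ref{CL} lists what remains open. Three technical proofs are placed in the Appendix.

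\section{Markovian framework}\label{MF}

\subsection{Busy periods and generator}

Put $\lambda=\sum_i\lambda_i$, $\nu_i=\lambda_iB_i$ and $\varrho_i=\int t\,\nu_i(\dd t)$. Let $W_i(t)$ be the work brought by class $i$ during $(0,t]$. A star denotes summation over the classes $2,\dots,N$, as in $\nu_*$, $\varrho_*$ and $W_*$. We write
\[
V=U_2+\dots+U_N,\qquad S=U_1+V.
\]
The total workload $S$ is that of an $M/G/1$ queue, so $\U$ regenerates at the origin. Let $\tau$ be the time at which the system first empties. Let $\P_\circ$ be the law of the process started just after an arrival to an empty system. The stationary law $\pi$ is given by
\begin{equation}\label{cycle}
\E f(\U)=(1-\varrho)\Big[f(0)+\lambda\,\E_\circ\int_0^\tau f(\U(t))\,\dd t\Big].
\end{equation}
Workloads written without a time argument are stationary.

Let $\be_i$ be the $i$th unit vector. For a locally Lipschitz function $f$, define $\cA f(\bu)$ as the right derivative of $f$ along the motion without arrivals, plus
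\[
\sum_i\int\big[f(\bu+t\be_i)-f(\bu)\big]\nu_i(\dd t).
\]
If these integrals converge absolutely and are locally bounded, then $f(\U(t))-\int_0^t\cA f(\U(r))\,\dd r$ is a local martingale (Dynkin's formula). Localizing within one regeneration cycle and using monotone convergence, we get for $f\geq0=f(0)$ and $k_1,k_2\geq0$
\begin{equation}\label{compare}
\cA f\leq k_2-k_1\quad\Longrightarrow\quad \E k_1(\U)\leq\E k_2(\U).
\end{equation}

\subsection{The reference priority system}

In the HoL system, queue $1$ is served only when all other queues are empty. This system has the same $S$ and $\tau$, and it also satisfies \eqref{cycle}. Let $\cE$ be the event that queue $1$ is in service under SQF. Then
\begin{equation}\label{cone}
U_1\leq V\quad\text{on }\cE\cap\{V>0\}.
\end{equation}
Hence $(U_1,V)$ moves exactly as in the HoL system as long as $V<U_1$.

Let $\Xi(v)$ be the value of $W_1$ at the first time when $W_*(t)-t=-v$. It is the work that reaches queue $1$ while a backlog $v$ of the other classes is cleared with priority. By the usual decomposition into sub-busy periods, $\Xi$ is a compound Poisson process in $v$, with jump measure
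\begin{equation}\label{Xi}
\nu_1+\int\nu_*(\dd y)\,\P(\Xi(y)\in\cdot\,),
\end{equation}
and $\E\,\Xi(1)=\varrho_1/(1-\varrho_*)=:\beta_0<1$.

\section{Series expansion of the stationary law}\label{SE}

In this section only, we assume the following.
\begin{itemize}
\item[\textbf{A.1}] Either $N=2$, or all laws $B_i$ are atomless.
\end{itemize}
A tie is an equality between two positive workloads, and only an arrival can create one. Under \textbf{A.1} this has probability zero. For atomless laws this is clear. For $N=2$ it holds because $U_1-U_2$ moves at unit speed while the system is busy. All states in this section are therefore taken without ties.

The construction rests on one observation: the longest queue receives no service until all the others are empty, and meanwhile the others form a smaller SQF system.

\subsection{Killed subsystems}

For a non-empty set $A\subset\{1,\dots,N\}$, the \emph{$A$-system} consists of the queues in $A$ alone, served by SQF. It is killed at the first arrival of a class outside $A$. Start it from $z\in[0,x]^A$, and stop it when it is killed, is empty, or leaves $[0,x]^A$. Let $g^A_x(z,\dd y)$ be its expected occupation measure, and $h^A_x(z)$ the probability that it stops by being empty. Thus $g^A_x(0,\cdot)=0$ and $h^A_x(0)=1$. Both are set to zero for $z\notin[0,x]^A$.

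Let $\nu^A$ be the measure on $\R_+^A$ that places $\nu_j$ on the $j$th axis for each $j\in A$, and define
\begin{equation}\label{wA}
w^A(x)=\exp\int_0^x\Big(\lambda-\int h^A_r\,\dd\nu^A\Big)\dd r.
\end{equation}

For $A=\{j\}$ these objects are classical. Set $w_j=0$ on $(-\infty,0)$ and
\begin{equation}\label{scale}
w_j(x)=\sum_{n\geq0}\frac{(-1)^n}{n!}\int_{[0,x]}(x-t)^ne^{\lambda(x-t)}\,\nu_j^{*n}(\dd t),\qquad x\geq0.
\end{equation}
The Laplace transform of $w_j$ is $1/(s-\lambda+\int e^{-st}\nu_j(\dd t))$, so $w_j$ is the $(\lambda-\lambda_j)$-scale function of the spectrally negative process $t-W_j(t)$. The two-sided exit and resolvent formulas \cite[Theorems 8.1 and 8.7]{Ky} read, for $y,z\in[0,x]$,
\begin{equation}\label{base}
h^{\{j\}}_x(z)=\frac{w_j(x-z)}{w_j(x)},\qquad
g^{\{j\}}_x(z,\dd y)=\Big[\frac{w_j(x-z)w_j(y)}{w_j(x)}-w_j(y-z)\Big]\dd y.
\end{equation}
Since $w_j(0)=1$ and $w_j'=\lambda w_j-\nu_j*w_j$ almost everywhere, we have $w^{\{j\}}=w_j$.

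\subsection{A Volterra equation}

Fix $A$ with $|A|\geq2$. For $i\in A$, let $\cD_i$ be the set of states of the $A$-system in which queue $i$ is strictly the longest. We write a point of $\cD_i$ as $(x,y)$, where $x=u_i$ and $y$ lists the other workloads. On $\cD_i$, the letters $g,h,w,\nu$ denote the objects attached to $A\setminus\{i\}$. Define a measure on $\cD_i$ by
\[
\ell_i(\dd x,\dd y)=w(x)\,\dd x\,\Big[\delta_0(\dd y)+\int\nu(\dd z)\,g_x(z,\dd y)\Big].
\]
For a signed measure $m$, define a measure $\cJ m$, a vector $\Phi_xm\in\R^A$ and a measure $\cR m$ by
\begin{align*}
\int f\,\dd(\cJ m)&=\sum_{i\in A}\iint(f\ind_{\cD_i})(\bu+t\be_i)\,\nu_i(\dd t)\,m(\dd\bu),\\
(\Phi_xm)_i&=\int_{\cD_i}\ind_{\{r\leq x\}}\frac{h_r(z)}{w(r)}\,m(\dd r,\dd z),\\
\cR m(\dd x,\dd y)&=\int_z m(\dd x,\dd z)\,g_x(z,\dd y)-(\Phi_xm)_i\,\ell_i(\dd x,\dd y)\quad\text{on }\cD_i,
\end{align*}
together with $\cR m(\{0\})=m(\{0\})/\lambda$. The operator $\cJ$ records the arrivals after which the receiving queue is the longest.

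Neither $\cJ$ nor $\cR$ moves mass to a lower value of $\max_iu_i$. We call this the \emph{Volterra property}: the restrictions of $\cJ m$ and $\cR m$ to a box $[0,M]^A$, and the vector $\Phi_Mm$, depend only on the restriction of $m$ to that box. We use the norms
\[
\|m\|_s=\int e^{-s\max_iu_i}\,|m|(\dd\bu).
\]

\begin{lemma}\label{contract}
For $s>\lambda$, the norms $\|\ell_i\|_s$ are finite and the operators $\cJ$ and $\cR$ are bounded. Moreover $\|\cJ\cR\|_s\to0$ as $s\to\infty$.
\end{lemma}

The proof is in Appendix~\ref{appA}. Since $(\cR\cJ)^n=\cR(\cJ\cR)^{n-1}\cJ$, the series
\begin{equation}\label{defS}
\cS=\sum_{n\geq0}(\cR\cJ)^n
\end{equation}
converges in operator norm for all large $s$. If $\|m\|_s<\infty$ for large $s$, the total variation of $(\cR\cJ)^nm$ on a bounded set is $O(\varepsilon^n)$ for every $\varepsilon>0$. Let $Q(M)$ be the matrix with columns $\be_k-\Phi_M\cJ\cS\ell_k$, $k\in A$.

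\begin{prop}\label{box}
Let $M>0$. Start the $A$-system from $\bu\in[0,M]^A$, and run it until it is killed, leaves $[0,M]^A$, or passes from busy to empty. Let $\Gamma$ be its expected occupation measure, and $p_i$ the probability that it ends by reaching the origin along axis $i$. Then $Q(M)$ is invertible, and
\begin{align}
(p_i)_{i\in A}&=Q(M)^{-1}\,\Phi_M\big(\delta_\bu+\cJ\cS\cR\delta_\bu\big),\label{exit}\\
\Gamma&=\cS\Big(\cR\delta_\bu+\sum_{i\in A}p_i\ell_i\Big)\quad\text{on }[0,M]^A.\label{green}
\end{align}
\end{prop}

\begin{proof}
The duration of the run and its number of arrivals have finite means, because $\varrho<1$. Put $m=\delta_\bu+\cJ\Gamma$ and fix $i\in A$. For $0\leq x\leq M$, let $\psi(x)$ be the expected number of times the path reaches $x\be_i$ by sliding down axis $i$. The speed is $1$, so $\psi$ is the density of $\Gamma$ on that axis. Also $\psi(0)=p_i$ and $\psi(M)=0$.

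The time spent in $\cD_i$ off the axis splits into stretches during which $U_i$ keeps a constant value $x$. A stretch begins at time $0$, or with a class $i$ arrival leading into $\cD_i$, or with an arrival of another class in state $x\be_i$. By the compensation formula, the starting points have mean measure
\[
n(\dd x,\dd z)=m(\dd x,\dd z)+\psi(x)\,\dd x\,\nu(\dd z)\quad\text{on }\cD_i,
\]
where a point with $z=0$ counts as a stretch of length zero. During a stretch, the other queues form the $(A\setminus\{i\})$-system. The stretch ends when that system is killed, is empty, or exceeds level $x$. By the strong Markov property, on $\cD_i\cap[0,M]^A$,
\begin{equation}\label{inner}
\begin{split}
\Gamma(\dd x,\dd y)&=\psi(x)\,\dd x\,\delta_0(\dd y)+\int_zn(\dd x,\dd z)\,g_x(z,\dd y)\\
&=\frac{\psi(x)}{w(x)}\,\ell_i(\dd x,\dd y)+\int_zm(\dd x,\dd z)\,g_x(z,\dd y).
\end{split}
\end{equation}

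Next we count entrances to and exits from the segment $\{r\be_i:0<r\leq x\}$. The path enters by sliding from above, or at the end of a stretch in which the other queues empty. It exits at the origin or at an arrival. (An arrival that keeps the path on the segment counts as an exit followed by an entrance.) Equating the two means gives
\[
\psi(x)+\int_{r\leq x}h_r(z)\,n(\dd r,\dd z)=p_i+\lambda\int_0^x\psi(r)\,\dd r.
\]
By \eqref{wA}, this says that
\[
\psi(x)=p_i+\int_0^x\frac{w'(r)}{w(r)}\,\psi(r)\,\dd r-\int_{\cD_i}\ind_{\{r\leq x\}}h_r(z)\,m(\dd r,\dd z).
\]
Since $w$ is absolutely continuous, the product rule yields
\begin{equation}\label{axis}
\psi(x)/w(x)=p_i-(\Phi_xm)_i,\qquad 0\leq x\leq M.
\end{equation}

Insert \eqref{axis} in \eqref{inner}, and note that $\Gamma(\{0\})=\ind_{\{\bu=0\}}/\lambda$. We obtain
\[
\Gamma=\cR\delta_\bu+\sum_ip_i\ell_i+\cR\cJ\Gamma\quad\text{on }[0,M]^A.
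\]
The Volterra property allows us to iterate this equation on the box. The remainder $(\cR\cJ)^n\Gamma$ tends to zero by Lemma~\ref{contract}, which proves \eqref{green}. Now \eqref{axis} at $x=M$, combined with \eqref{green}, gives
\[
Q(M)\,(p_i)_{i\in A}=\Phi_M(\delta_\bu+\cJ\cS\cR\delta_\bu).
\]
For $\bu=M\be_k$, the measure $\cR\delta_\bu$ vanishes on the box, and the right-hand side equals $\be_k/w^{A\setminus\{k\}}(M)$. So $Q(M)$ is onto, and \eqref{exit} follows.
\end{proof}

For $\bu\neq0$ we have $g^A_M(\bu,\cdot)=\Gamma$ and $h^A_M(\bu)=\sum_ip_i$. Proposition~\ref{box} thus computes the kernels of $A$ from those of its subsets, starting from \eqref{base}.

\subsection{The stationary law}

\begin{theorem}\label{series}
Assume \textbf{A.1}, and take $A=\{1,\dots,N\}$ above. The stationary law of $\U$ is
\begin{equation}\label{main}
\pi=(1-\varrho)\sum_{n\geq0}(\cR\cJ)^n\Big(\delta_0+\lambda\sum_{i=1}^N\omega_i\ell_i\Big).
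\end{equation}
The series converges in $\|\cdot\|_s$ for large $s$, and faster than geometrically in total variation on bounded sets. The probability vector $\omega$ is the increasing limit, as $M\to\infty$, of
\[
\omega(M)=\lambda^{-1}Q(M)^{-1}\Phi_M\cJ\cS\delta_0,
\]
and $\sum_i(\omega_i-\omega_i(M))\leq\varrho/(\lambda(1-\varrho)M)$. For identical classes, $\omega_i=1/N$.
\end{theorem}

\begin{proof}
Let $\omega_i$ be the probability that queue $i$ is the last one served in a busy period. Apply Proposition~\ref{box} with $\bu=0$. By \eqref{exit}, $\omega_i(M)$ is the probability that this happens and that the busy period stays in $[0,M]^N$. A busy period that leaves the box lasts longer than $M$, and $\E_\circ\tau=\varrho/(\lambda(1-\varrho))$. This gives the convergence of $\omega(M)$ and the error bound. By \eqref{cycle}, $\Gamma$ increases to $\pi/(\lambda(1-\varrho))$ as $M\to\infty$, so \eqref{green} gives \eqref{main}. The last claim follows by symmetry, since ties do not occur.
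\end{proof}

\begin{remark}
For $N=2$ no recursion is needed. On $\cD_i$ the kernels are those of \eqref{base} with $j=3-i$, and
\[
\ell_i(\dd x,\dd y)=\dd x\,\big[w_j(x)\delta_0(\dd y)+\big(w_j(x)w_j'(y)-w_j'(x)w_j(y)\big)\dd y\big].
\]
Integrating \eqref{main} term by term gives the four transforms $F_1,F_2,G_1,G_2$ of \cite{GS1}, for arguments with large real parts and arbitrary $B_1,B_2$. The existence of densities is not assumed.
\end{remark}

\section{Transforms and their singularities}\label{AP}

Let $\kappa_i(a)=\int(e^{at}-1)\,\nu_i(\dd t)$. In this section and in Section~\ref{LT}, we assume the following.
\begin{itemize}
\item[\textbf{A.2}] The law $B_1$ is non-lattice. There exist $0<\eta\leq\theta$ such that $\kappa_1$ is finite near $\theta$, $\kappa_*$ is finite near $\eta$, $\kappa_1(\theta)+\kappa_*(\eta)=\eta$, and one of these cases holds:
\begin{itemize}
\item[(I)] $\eta=\theta$ and $\kappa_*'(\eta)<1$;
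\item[(II)] $\eta=\theta$ and $\kappa_*'(\eta)=1$;
\item[(III)] $\eta<\theta$ and $\kappa_*'(\eta)=1$.
\end{itemize}
\end{itemize}
Such a pair exists whenever all the sets $\{a\in\R:\kappa_i(a)<\infty\}$ are open. Indeed, the equation $\kappa_1(\gamma)+\kappa_*(\gamma)=\gamma$ then has a root $\gamma>0$. If $\kappa_*'(\gamma)\leq1$, take $\eta=\theta=\gamma$. Otherwise take $\eta\in(0,\gamma)$ with $\kappa_*'(\eta)=1$, and solve $\kappa_1(\theta)=\eta-\kappa_*(\eta)$, which gives $\theta>\gamma$.

We set
\[
m_1=\kappa_1'(\theta),\qquad m_*=\kappa_*'(\eta),\qquad d=\sqrt{2m_1/\kappa_*''(\eta)}.
\]
Let $\tP$ be the law under which the input measures are $e^{\theta t}\nu_1(\dd t)$ and $e^{\eta t}\nu_j(\dd t)$ for $j\geq2$. On the arrivals up to time $t$, its density with respect to $\P$ is
\begin{equation}\label{tilt}
\exp\big(\theta W_1(t)+\eta(W_*(t)-t)\big).
\end{equation}
The loads under $\tP$ are $m_1$ and $m_*$. In cases (I) and (II), strict convexity gives $m_1+m_*>1$.

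\subsection{The root of the kernel}

Let $\xi$ be the exponent of $\Xi$, so that $\E e^{a\Xi(v)}=e^{v\xi(a)}$. In the setting and notation of \cite{GS1}, $\xi(a)=-\xi^+(-a)$.

\begin{lemma}\label{root}
\textbf{a)} The function $\xi$ is analytic for $\Re a<\theta$ and continuous for $\Re a\leq\theta$, where
\begin{equation}\label{kernel}
\xi(a)=\kappa_1(a)+\kappa_*(\xi(a)),\qquad \xi(\theta)=\eta,\qquad \Re\xi(a)<\eta\ \text{ for }a\neq\theta.
\end{equation}
It extends analytically across every point $a\neq\theta$ of the line $\Re a=\theta$. The only zero of $a-\xi(a)$ in $(-\infty,\theta)$ is a simple zero at $0$.

\textbf{b)} In case (I), $\xi$ is analytic at $\theta$ and $\xi'(\theta)=m_1/(1-m_*)$. In cases (II) and (III), $\xi$ is an analytic function of $\sqrt{\theta-a}$ near $\theta$, and $\xi(a)=\eta-d\sqrt{\theta-a}+O(\theta-a)$.
\end{lemma}

\begin{proof}
Since $m_*\leq1$, the process $W_*(t)-t$ reaches $-v$ almost surely under $\tP$. Stopping \eqref{tilt} at that time gives $\E e^{\theta\Xi(v)}=e^{\eta v}$. Analyticity and continuity follow, and \eqref{Xi} gives the equation in \eqref{kernel}. The measure \eqref{Xi} dominates the non-lattice measure $\nu_1$, which gives the strict inequality. For $a\neq\theta$ we then have $|\kappa_*'(\xi(a))|<m_*\leq1$, so the implicit function theorem provides the extension. It also applies at $\theta$ in case (I). The function $a-\xi(a)$ is strictly concave on $(-\infty,\theta]$, zero at $0$ and non-negative at $\theta$. This proves the claim about its zeros.

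In cases (II) and (III), write the equation as
\[
\kappa_*(\xi)-\xi-(\kappa_*(\eta)-\eta)=\kappa_1(\theta)-\kappa_1(a).
\]
The left side has a double zero at $\xi=\eta$, and the right side has a simple zero at $a=\theta$. Take square roots and invert. The sign is fixed by $\xi(a)<\eta$ for real $a<\theta$.
\end{proof}

\subsection{Transform identities}

Define
\[
\Lambda(b)=\Big(1-\int_0^\infty e^{by}\nu_*(y,\infty)\,\dd y\Big)^{-1},\qquad
D(a,b)=\E\Big[e^{aU_1}\,\frac{e^{bV}-1}{b};\,\cE\Big].
\]
The integral in $\Lambda$ equals $\kappa_*(b)/b$, and for $\Re b\leq\eta$ its modulus is at most $\kappa_*(\eta)/\eta<1$. Hence $\Lambda$ is analytic in a neighborhood of that half-plane, and $\kappa_1(a)\Lambda(\xi(a))=\xi(a)$.

\begin{prop}\label{transforms}
For real $a<0$, with $\xi=\xi(a)$,
\begin{align}
\E e^{aU_1}&=a\Lambda(\xi)\Big[\frac{1-\varrho}{a-\xi}-D(a,\xi)\Big],\label{tSQF}\\
\E e^{a\oU_1}&=a\Lambda(\xi)\,\frac{1-\varrho}{a-\xi}.\label{tHoL}
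\end{align}
For the HoL system started with work $x$ in queue $1$ and $v$ in the other queues,
\begin{equation}\label{tGreen}
\E_{x,v}\int_0^\tau e^{a\oU_1(t)}\dd t=e^{ax}k_v(a)-k_0(a),\quad k_v(a)=\Lambda(\xi)\Big[\frac{e^{\xi v}}{a-\xi}+\frac{e^{\xi v}-1}{\xi}\Big].
\end{equation}
\end{prop}

\begin{proof}
For $b\leq0$, put $\kappa=\kappa_1(a)+\kappa_*(b)$ and $H_1(b)=\E[e^{aU_1+bV};\cE]$. Define $H_*(b)$ likewise on the event that another queue is served. Stationarity gives
\[
(\kappa-a)H_1(b)+(\kappa-b)H_*(b)+(1-\varrho)\kappa=0.
\]
Taking $b=\xi$ yields $H_1(\xi)=(1-\varrho)\xi/(a-\xi)$. Taking $b=0$ yields $\kappa_1(a)\E e^{aU_1}=aH_1(0)$. Since $H_1(0)=H_1(\xi)-\xi D(a,\xi)$, we obtain \eqref{tSQF}. The same computation applies to HoL, where $D=0$.

Now let $H_1$ and $H_*$ be the corresponding expected integrals over $[0,\tau]$ in the HoL system, so that $H_1$ does not depend on $b$. Dynkin's formula gives $(\kappa-a)H_1+(\kappa-b)H_*(b)=1-e^{ax+bv}$. The same two choices of $b$ give
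\[
H_1=\frac{e^{ax+\xi v}-1}{a-\xi},\qquad \kappa_1(a)\,(H_1+H_*(0))=1-e^{ax}+aH_1,
\]
and \eqref{tGreen} follows.
\end{proof}

By Lemma~\ref{root}, the right-hand sides of \eqref{tHoL} and \eqref{tGreen} are meromorphic for $\Re a<\theta$ and have no pole in $(-\infty,\theta)$. They are also analytic at each $a\neq\theta$ with $\Re a=\theta$. The transform of a positive measure is singular at its abscissa of convergence (Landau's theorem). Therefore both identities hold on the whole half-plane $\Re a<\theta$.

\subsection{Inversion}

We use the following theorem of Delange \cite[Th\'eor\`eme III]{De}.

\begin{theorem}\label{Delange}
Let $F\geq0$ be non-decreasing on $\R_+$. Suppose that $f(s)=\int_0^\infty e^{-st}F(t)\,\dd t$ converges for $\Re s>1$ and is holomorphic at each $s\neq1$ with $\Re s=1$. Suppose also that $f(s)=f_1(s)(s-1)^{-r}+f_2(s)$ near $1$, where $r>0$, the functions $f_1,f_2$ are holomorphic at $1$, and $f_1(1)\neq0$. Then $F(t)\sim f_1(1)e^tt^{r-1}/\Gamma(r)$.
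\end{theorem}

\begin{corol}\label{tauber}
Let $\mu$ be a positive measure on $\R_+$. Suppose that $\widehat\mu(a)=\int e^{ax}\mu(\dd x)$ converges for $\Re a<\theta$ and is holomorphic at each $a\neq\theta$ with $\Re a=\theta$. Suppose also that $\widehat\mu(a)=f_1(a)(\theta-a)^{-r}+f_2(a)$ near $\theta$, where $r\in\{1,\frac12,-\frac12\}$, the functions $f_1,f_2$ are holomorphic at $\theta$, and $f_1(\theta)\neq0$. Then
\[
\mu(u,\infty)\sim\frac{f_1(\theta)}{\theta\,\Gamma(r)}\,u^{r-1}e^{-\theta u}.
\]
\end{corol}

\begin{proof}
For $r>0$, apply Theorem~\ref{Delange} to $F(t)=\int_{[0,t]}e^{(\theta+1)x}\mu(\dd x)$, whose transform is $\widehat\mu(\theta+1-s)/s$. Then use
\[
\mu(u,\infty)=-e^{-(\theta+1)u}F(u)+(\theta+1)\int_u^\infty e^{-(\theta+1)x}F(x)\,\dd x.
\]
For $r=-1/2$, apply the case $r=1/2$ to $x\mu(\dd x)$, whose transform is $\widehat\mu'$, and integrate by parts.
\end{proof}

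An analytic function of $\sqrt{\theta-a}$ splits into its even and odd parts. Lemma~\ref{root}.b therefore puts \eqref{tHoL} in the form required by Corollary~\ref{tauber}, with $r=1$, $1/2$ and $-1/2$ in the three cases. Using $\Lambda(\xi)=\xi/\kappa_1(a)$ near $\theta$, we obtain
\begin{equation}\label{HoLtail}
\P(\oU_1>u)\sim\frac{(1-\varrho)\theta}{\kappa_1(\theta)}\,e^{-\theta u}\times
\begin{cases}
\dfrac{1-m_*}{m_1+m_*-1}&\text{in case (I)},\\[3mm]
\dfrac{1}{d\sqrt{\pi u}}&\text{in case (II)},\\[3mm]
\dfrac{d}{2(\theta-\eta)^2\sqrt{\pi u^3}}&\text{in case (III)}.
\end{cases}
\end{equation}
This is the workload counterpart of the regimes in \cite{AW}. We also need to know how the HoL tail depends on the initial state. Let
\[
T_u(x,v)=\E_{x,v}\int_0^\tau\ind_{\{\oU_1(t)>u\}}\dd t.
\]

\begin{lemma}\label{uniform}
In cases (I) and (II), for all $x,v\geq0$,
\[
\lim_{u\to\infty}\frac{T_u(x,v)}{\P(\oU_1>u)}=\frac{e^{\theta(x+v)}-1}{(1-\varrho)\theta},\qquad
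\sup_{u\geq1}\frac{T_u(x,v)}{\P(\oU_1>u)}\leq Ce^{\theta(x+v)}\Big(1+\frac{x}{1+v}\Big),
\]
where $C$ does not depend on $x$ or $v$.
\end{lemma}

The proof is in Appendix~\ref{appB}.

\section{The tail of the workload}\label{TW}

\subsection{Light-tailed service times}\label{LT}

Let $\cL_i$ be the event that queue $i$ is strictly the longest at all sufficiently large times. Let $\tP_0$ be the law of the SQF system under $\tP$, started empty.

\begin{theorem}\label{light}
For every $N\geq2$, under \textbf{A.2},
\[
\P(U_1>u)\sim c\,\P(\oU_1>u)\qquad\text{as }u\to\infty,
\]
where $\P(\oU_1>u)$ is estimated by \eqref{HoLtail} and the constant $c$ is as follows.

\textbf{a)} In cases (I) and (II), $c=\tP_0(\cL_1)\in(0,1]$. If the classes are identical and their service time law is atomless, then $c=1/N$.

\textbf{b)} In case (III),
\begin{equation}\label{cIII}
c=1-\frac{(\theta-\eta)^2}{(1-\varrho)\theta}\,\E\big[Ve^{\theta U_1+\eta V};\cE\big]\in(0,1).
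\end{equation}
\end{theorem}

\begin{proof}
\textbf{a)} We cut the busy period into pieces on which SQF and HoL coincide.

Under $\tP$, the process $X(t)=W_1(t)+W_*(t)-t$ has positive drift. Let $V^0$ be the workload of an initially empty queue fed by $W_*$ alone. Since $m_*\leq1$, we have $V^0(t)=o(t)$ almost surely. Choose $K>0$ such that $\inf_t(X(t)-2V^0(t))>-K$ with $\tP$-probability at least $1/2$. Set $\sigma_0'=0$ and, for $n\geq1$,
\[
\sigma_n=\inf\{t\geq\sigma_{n-1}':U_1(t)\geq V(t)+K\},\qquad \sigma_n'=\inf\{t\geq\sigma_n:U_1(t)\leq V(t)\}.
\]
Between $\sigma_n$ and $\sigma_n'$ the other classes have priority. On that interval, $U_1-V=S-2V$ is therefore at least $K+X-2V^0$, with $X$ and $V^0$ restarted at $\sigma_n$. It follows that
\begin{equation}\label{escape}
\tP_\circ(\sigma_n'=\infty\mid\mathcal F_{\sigma_n})\geq\tfrac12\ \text{ on }\{\sigma_n<\infty\},\qquad \tP_\circ(\sigma_n<\infty)\leq2^{1-n}.
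\end{equation}

Outside the intervals $[\sigma_n,\sigma_n')$, the inequality $U_1>u$ forces $S>2u-K$. By Lundberg's inequality, this has stationary probability $O(e^{-2\theta u})$. Also, $\sigma_n<\tau$ implies $\sigma_n'\leq\tau$. Write $T_u[t]=T_u(U_1(t),V(t))$. By \eqref{cycle} and the strong Markov property,
\begin{equation}\label{pieces}
\P(U_1>u)=\lambda(1-\varrho)\sum_{n\geq1}\E_\circ\big[T_u[\sigma_n]-T_u[\sigma_n'];\,\sigma_n<\tau\big]+O(e^{-2\theta u}).
\end{equation}

The total arrival rate under $\tP$ is $\lambda+\theta$. For a stopping time $\sigma$ and an $\mathcal F_\sigma$-measurable $Z\geq0$, formula \eqref{tilt} thus gives
\begin{equation}\label{change}
\lambda\,\E_\circ\big[e^{\theta S(\sigma)}Z;\,\sigma\leq\tau\big]=(\lambda+\theta)\,\tE_\circ[Z;\,\sigma\leq\tau,\ \sigma<\infty].
\end{equation}
Put $R=1+U_1/(1+V)$. We want to divide \eqref{pieces} by $\P(\oU_1>u)$ and pass to the limit. By Lemma~\ref{uniform} and \eqref{change}, dominated convergence applies once the sum of the values of $R$ at the finite times $\sigma_n,\sigma_n'$ has finite $\tP_\circ$-mean.

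At $\sigma_n'$ we have $R\leq2$. If $\sigma_n$ is reached continuously, then $R\leq2+K$ at that time. Otherwise $\sigma_n$ is the arrival time of a class $1$ job of some size $y$, which finds $U_1\leq V+K$ and hence total work $S_-\leq2V+K$. Then $R\leq4+2K$ if $y\leq S_-$, and $R\leq2+K+y$ in any case. The constant terms are summable by \eqref{escape}, and the initial job has finite mean. The later class $1$ jobs with $y>S_-$ have total mean size at most
\[
\int ye^{\theta y}\,\nu_1(\dd y)\int_0^\infty\tP(X(t)<y)\,\dd t.
\]
This is finite, because a Chernoff bound shows that the inner integral is $O(1+y)$.

Lemma~\ref{uniform} and \eqref{change} now give
\begin{align*}
\lim_{u\to\infty}\frac{\P(U_1>u)}{\P(\oU_1>u)}&=\frac\lambda\theta\sum_n\E_\circ\big[e^{\theta S(\sigma_n)}-e^{\theta S(\sigma_n')};\,\sigma_n<\tau\big]\\
&=\frac{\lambda+\theta}{\theta}\sum_n\tP_\circ(\sigma_n<\tau,\ \sigma_n'=\infty).
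\end{align*}
The events in the last sum are disjoint and contained in $\cL_1\cap\{\tau=\infty\}$. They exhaust it up to a null set: on $\cL_1$ the other classes eventually have priority, so $V(t)=o(t)$ and $U_1(t)-V(t)\to\infty$.

Taking $\sigma=\tau$ in \eqref{change} gives $\tP_\circ(\tau=\infty)=\theta/(\lambda+\theta)$. The limit is therefore $\tP_\circ(\cL_1\mid\tau=\infty)$. This equals $\tP_0(\cL_1)$, since under $\tP_0$ one busy period is almost surely infinite. It is positive by \eqref{escape}. The value $1/N$ is established in Appendix~\ref{appC}.

\smallskip
\textbf{b)} We first show that $D$ is analytic beyond $(\theta,\eta)$. For small $\varepsilon>0$, put $a_0=\theta-\varepsilon$ and $b_0=\eta+2\varepsilon<a_0$. Since $m_*=1$,
\[
\kappa_1(a_0)+\kappa_*(b_0)-b_0=-m_1\varepsilon+O(\varepsilon^2)=:-\delta<0.
\]
The function $k=e^{a_0U_1+b_0V}$ thus satisfies $\cA k\leq-\delta k$ off the origin. Dynkin's formula and \eqref{cycle} give $\E k<\infty$. When $U_1\leq V$, we have
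\begin{equation}\label{gain}
e^{(\theta+\varepsilon/2)U_1+(\eta+\varepsilon/2)V}\leq k.
\end{equation}
By \eqref{cone}, $D$ is therefore analytic for $\Re a<\theta+\varepsilon/2$ and $\Re b<\eta+\varepsilon/2$.

As for \eqref{tHoL}, it follows that \eqref{tSQF} holds for $\Re a<\theta$ and is analytic at each $a\neq\theta$ with $\Re a=\theta$. Near $\theta$ it reads
\[
\E e^{aU_1}=\frac{a}{\kappa_1(a)}\Big[\frac{(1-\varrho)\xi}{a-\xi}-\E\big[e^{aU_1}(e^{\xi V}-1);\cE\big]\Big].
\]
This is an analytic function of $\sqrt{\theta-a}$, with linear coefficient
\[
-\frac{d\,\theta}{\kappa_1(\theta)}\Big[\frac{(1-\varrho)\theta}{(\theta-\eta)^2}-\E\big[Ve^{\theta U_1+\eta V};\cE\big]\Big].
\]
This coefficient is $c$ times the one for HoL, with $c$ as in \eqref{cIII}. Clearly $c<1$. By Corollary~\ref{tauber}, it remains to prove that $c>0$.

Let $\Delta=\theta-\eta$ and $\phi=(1+\Delta V)e^{\theta U_1+\eta V}\geq1$, and write $\phi_t$ for the value of $\phi$ at time $t$. The function $b\mapsto\kappa_1(\theta)+\kappa_*(b)-b$ has a double zero at $\eta$, so $\cA\phi=0$ when one of the queues $2,\dots,N$ is served. Serving queue $1$ instead adds $(\partial_V-\partial_{U_1})\phi$. Hence, off the origin,
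\[
\cA\phi=-\Delta^2Ve^{\theta U_1+\eta V}\ind_\cE.
\]
Moreover $\lambda(\E_\circ\phi_0-1)=\kappa_1(\theta)+\kappa_*(\eta)+\Delta m_*=\theta$. By \textbf{A.2}, the supremum of $\phi_t$ over a bounded time interval is integrable. Dynkin's formula and \eqref{cycle} then give
\begin{equation}\label{climit}
\lim_{t\to\infty}\E_\circ[\phi_{t\wedge\tau}-1]=c\,\theta/\lambda.
\end{equation}

Start now from $x\be_1$, and let $\sigma\leq\tau$ be the first time at which $U_1\leq V$. Up to time $\sigma$, the process $\phi$ is a martingale and $k$ is a supermartingale. At time $\sigma$ we have $\phi\leq Ck$ by \eqref{gain}. Therefore, for all $t$,
\[
\E_{x\be_1}[\phi_{t\wedge\tau}-1]\geq\E_{x\be_1}[\phi_t-1;\,t<\sigma]\geq e^{\theta x}-1-Ce^{(\theta-\varepsilon)x}.
\]
The right-hand side exceeds $1$ for $x\geq x_0$, say. With positive $\P_\circ$-probability, $\tau>1$ and $\U(1)=x\be_1$ for some $x\geq x_0$. So the limit in \eqref{climit} is positive.
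\end{proof}

\begin{corol}
Consider $N$ identical classes with exponential service times of mean $1/\mu$, and let $\varrho_c=1-1/N$. Then
\[
\P(U_1>u)\sim
\begin{cases}
(\varrho-\varrho_c)\,e^{-\mu(1-\varrho)u}&\text{if }\varrho>\varrho_c,\\[1mm]
(N\pi\mu u)^{-1/2}\,e^{-\mu u/N}&\text{if }\varrho=\varrho_c,
\end{cases}
\]
and case (III) of Theorem~\ref{light} applies if $\varrho<\varrho_c$.
\end{corol}

\begin{proof}
Here $\gamma=\mu(1-\varrho)$, $\kappa_1(\gamma)=\gamma/N$ and $\kappa_1'(\gamma)=1/(N\varrho)$. For $\varrho=\varrho_c$ we also have $d=\sqrt{\mu/N}$. Insert these values in \eqref{HoLtail} and multiply by $1/N$.
\end{proof}

\begin{remark}
For $N=2$ these are the first two cases of \cite[Theorem 5.4]{GS1}. In the third case, the constant printed in the arXiv version of \cite{GS1} needs a correction. In the notation of that paper, the proof of Theorem 5.2.b replaces $M((s+\xi^+(s))/2)$ by its limit $M(z^+)$, although the argument varies at order $\sqrt{s-\zeta^+}$. Keeping this variation adds $\mu M'(z^+)/(2(\mu+a^+))$ inside the bracket that defines $r^+$. The order of the tail is unaffected.
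\end{remark}

\subsection{Heavy-tailed competitors}

We now drop both \textbf{A.1} and \textbf{A.2}. Under HoL, one very large job of another class blocks queue $1$ for a long time. Under SQF, such a job must wait as long as it exceeds $U_1>0$. The worst job is therefore one of size close to $U_1$, and it multiplies $U_1$ by about
\[
\chi=1+\beta_0=1+\frac{\varrho_1}{1-\varrho_*}.
\]
This suggests that reaching level $u$ takes about $\log u/\log\chi$ large jobs. Part b) of the next theorem confirms the resulting estimate.

\begin{theorem}\label{heavy}
Let $N\geq2$ and $\varrho<1$.

\textbf{a)} For $p>0$, we have $\E U_1^p<\infty$ if and only if $\int t^{p+1}B_1(\dd t)<\infty$, whatever the laws $B_2,\dots,B_N$.

\textbf{b)} Suppose that $B_1$ has a finite exponential moment and that $\nu_*(x,\infty)$ is regularly varying with index $-\alpha<-1$. Then
\begin{equation}\label{lognormal}
\lim_{u\to\infty}\frac{\log\P(U_1>u)}{\log^2u}=-\frac{\alpha-1}{2\log\chi},
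\end{equation}
whereas $\liminf_{u\to\infty}\P(\oU_1>u)/(u\,\nu_*(u,\infty))>0$.
\end{theorem}

The upper bounds come from a Lyapunov function which no job of another class can multiply by more than $1+\beta$, where $\beta\in(\beta_0,1)$ is fixed. Let $\Omega=2^{N-1}$ and
\[
Y(\bu)=\min_{A\subset\{2,\dots,N\}}(1+\beta)^{N-1-|A|}\Big(u_1+\beta\sum_{j\in A}u_j\Big),
\]
so that $u_1\leq Y\leq\Omega u_1$. Since $\varrho_1+\beta\varrho_*<\beta$, we can choose $\delta>0$ with $e^\delta(\varrho_1+\beta\varrho_*)\leq\beta-\delta$.

\begin{lemma}\label{drift}
Let $p>0$, and suppose that $K_p=(1+p/\delta)^p\int(\Omega t)^{p+1}\nu_1(\dd t)$ is finite. Then
\begin{equation}\label{driftY}
\frac{\cA Y^{p+1}}{p+1}\leq-\delta Y^p+K_p+\Omega(1+\beta)^pY^p\int_{t>\delta Y/(\Omega p)}t\,\nu_*(\dd t).
\end{equation}
\end{lemma}

\begin{proof}
At a state $\bu$, let $A$ be a minimizing set of largest cardinality, and put $q=(1+\beta)^{N-1-|A|}\in[1,\Omega]$. For $j\notin A\cup\{1\}$, comparing $A$ with $A\cup\{j\}$ gives
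\[
u_j>u_1+\beta\sum_{k\in A}u_k\geq u_1.
\]
If $u_1>0$, the served queue thus lies in $A\cup\{1\}$, and $Y$ decreases at rate at least $q\beta$. If $u_1=0$, then $Y$ stays at $0$ until the next arrival.

A class $1$ job of size $t$ raises $Y$ by at most $qt$. A job of a class outside $A\cup\{1\}$ does not raise it. A job of class $j\in A$ raises it by at most $q\beta t$. It also raises it by at most $\beta Y$, as we see by using the set $A\setminus\{j\}$.

An increment $z\geq0$ of $Y$ raises $Y^{p+1}/(p+1)$ by at most $z(Y+z)^p$. For jobs with $\Omega t\leq\delta Y/p$ we have $(Y+z)^p\leq e^\delta Y^p$. These jobs and the service together contribute at most
\[
qY^p\big[-\beta+e^\delta(\varrho_1+\beta\varrho_*)\big]\leq-\delta Y^p.
\]
The remaining jobs of class $1$ contribute at most $K_p$. The remaining jobs of the other classes have $z\leq\min(\Omega t,\beta Y)$, which gives the last term.
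\end{proof}

\begin{proof}[Proof of Theorem~\ref{heavy}]
\textbf{a)} Since $\varrho_*<\infty$, the last term of \eqref{driftY} is at most $\delta Y^p/2$ plus a constant. If $K_p<\infty$, then \eqref{compare} gives $\E Y^p<\infty$. Conversely, $U_1$ dominates the workload of an $M/G/1$ queue fed by class $1$ alone. By the Pollaczek--Khinchine formula, that workload has a finite $p$th moment only if $B_1$ has a finite moment of order $p+1$.

\smallskip
\textbf{b)} \emph{Upper bound.} Fix $r\in(0,\alpha-1)$, so that $\int_{t>y}t\,\nu_*(\dd t)\leq Cy^{-r}$ for all $y>0$. The exponential moment of $B_1$ gives $K_{nr}\leq e^{Cn\log(n+1)}$ for $n\geq1$. By \eqref{compare} and \eqref{driftY}, the moments $M_n=\E Y^{nr}$, with $M_0=1$, satisfy
\[
M_n\leq e^{Cn\log(n+1)}+Cn^r(1+\beta)^{nr}M_{n-1}.
\]
Iteration gives $\log M_n\leq\frac12rn^2\log(1+\beta)+O(n\log n)$. Now use $\P(U_1>u)\leq u^{-nr}M_n$ with $n=\lfloor\log u/\log(1+\beta)\rfloor$. The upper limit in \eqref{lognormal} is then at most $-r/(2\log(1+\beta))$. Let $r\uparrow\alpha-1$ and $\beta\downarrow\beta_0$.

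\emph{Lower bound.} Fix $\varepsilon>0$ with $\chi_\varepsilon=(1-5\varepsilon)\chi>1$, and let $\Sigma_x=\{V=0,\ U_1\geq x\}$. We claim that, from any state in $\Sigma_x$, the process reaches $\Sigma_{\chi_\varepsilon x}$ before $\tau$ with probability at least $x^{1-\alpha-\varepsilon}$, provided $x\geq x_0$.

Call a job \emph{marked} if its class is not $1$ and its size lies in $((1-4\varepsilon)x,(1-3\varepsilon)x]$. By regular variation, the first marked job arrives by time $\varepsilon x$ with probability $x^{1-\alpha+o(1)}$. Consider also an initially empty queue fed by the unmarked jobs of classes $2,\dots,N$. It is independent of the marked jobs and dominated by the stable queue fed by $W_*$. So its workload stays below $\varepsilon x$ during $[0,\varepsilon x]$ with probability tending to $1$. When both events occur, $V<U_1$ until the marked job arrives, and just after that arrival
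\[
U_1\geq(1-\varepsilon)x,\qquad(1-4\varepsilon)x<V\leq(1-2\varepsilon)x.
\]
Restart the input at that time. With probability tending to $1$,
\[
\sup_t\,(W_*(t)-t)<\varepsilon x\qquad\text{and}\qquad\Xi((1-4\varepsilon)x)\geq(1-5\varepsilon)\beta_0x.
\]
In that case $V$ stays below $U_1$, so queue $1$ is not served until $V=0$. At that moment $U_1\geq\chi_\varepsilon x$. This proves the claim.

The set $\Sigma_{x_0}$ is reached before $\tau$ with positive $\P_\circ$-probability. Apply the claim at the levels $x_0\chi_\varepsilon^k$ until $u+2$ is passed, which takes $\log u/\log\chi_\varepsilon+O(1)$ steps. After that, $U_1$ stays above $u$ for at least one unit of time. By \eqref{cycle},
\[
\log\P(U_1>u)\geq-(\alpha-1+\varepsilon)\frac{\log^2u}{2\log\chi_\varepsilon}-O(\log u).
\]
Letting $\varepsilon\downarrow0$ proves \eqref{lognormal}.

\emph{The HoL system.} Suppose that a busy period starts with a job of class $j\neq1$ and of size larger than $(1+2/\varrho_1)u$. With probability tending to $1$, we have $W_1(2u/\varrho_1)>u$, and then $\oU_1>u$ for a time at least $u$. The last claim follows from \eqref{cycle} and regular variation.
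\end{proof}

\section{Conclusion}\label{CL}

Ordering the states by the largest workload turns the balance equations of SQF into a Volterra equation. Under \textbf{A.1}, this gives a series for the stationary law without using the algebraic curve of the exponential case. The agreement between the SQF and HoL tails found in \cite{GS1} holds for any number of queues under \textbf{A.2}. It fails in the setting of Theorem~\ref{heavy}.b, where the light-tailed queue keeps all its moments but has no exponential moment.

Several cases are not treated here. The series is not established for $N\geq3$ and laws with atoms, where ties matter. We give no exact equivalent of $\P(U_1>u)$ when $B_1$ is lattice or heavy-tailed, and \eqref{lognormal} is on the logarithmic scale only. Apart from the value $1/N$, the constant $c$ of Theorem~\ref{light} is given as a probability or a stationary expectation, not in closed form.

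\appendix

\section{Proof of Lemma~\ref{contract}}\label{appA}

Clearly $\|\cJ\|_s\leq\lambda$, $\|\cR\delta_0\|_s=1/\lambda$ and $\|\cJ\cR\delta_0\|_s\to0$. The operators are given by kernels, so it remains to estimate them on a unit mass at $(x,z)\in\cD_i$, whose norm is $e^{-sx}$.

The $(A\setminus\{i\})$-system is killed at rate at least $\lambda_i$, so $g_x(z,\cdot)$ has mass at most $1/\lambda_i$. Hence the first marginal of $\ell_i$ has density at most $(\lambda/\lambda_i)w$. By \eqref{wA}, $w(r)\leq w(x)e^{\lambda(r-x)}$ for $r\geq x$. It follows that $\|\ell_i\|_s<\infty$, and that the second term of $\cR\delta_{(x,z)}$ has norm at most
\[
\frac{\lambda}{\lambda_i}\int_x^\infty e^{-sr}\frac{w(r)}{w(x)}\,\dd r\leq\frac{\lambda}{\lambda_i}\,\frac{e^{-sx}}{s-\lambda}.
\]
The first term, $\delta_x\otimes g_x(z,\cdot)$, has norm at most $e^{-sx}/\lambda_i$. Thus $\cR$ is bounded, and only the image of the first term under $\cJ$ remains to be estimated.

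Arrivals of class $i$ contribute at most $e^{-sx}\int e^{-st}B_i(\dd t)$. Arrivals of a class $j\neq i$ contribute at most
\begin{equation}\label{overtake}
\int g_x(z,\dd y)\int_{t>x-y_j}e^{-s(y_j+t)}\nu_j(\dd t).
\end{equation}
If $N=2$, the density of $g_x(z,\cdot)$ at $y$ is the mean number of passages through $y$. There is at most one passage between successive arrivals, so this density is at most $\lambda/\lambda_i$. Then \eqref{overtake} is at most $\lambda^2e^{-sx}/(\lambda_is)$. If $B_j$ is atomless, \eqref{overtake} is at most
\[
\frac{e^{-sx}}{\lambda_i}\Big(\sup_{r\geq0}\nu_j(r,r+s^{-1/2}]+\lambda_je^{-\sqrt s}\Big),
\]
and the supremum tends to $0$ because the distribution function of $B_j$ is uniformly continuous. Each of these contributions is $o(1)e^{-sx}$ as $s\to\infty$, uniformly in $(x,z)$. \qed

\section{Proof of Lemma~\ref{uniform}}\label{appB}

Near $\theta$, the leading terms of \eqref{tGreen} and \eqref{tHoL} are $\Lambda(\theta)/(a-\xi)$ multiplied by $e^{\theta(x+v)}-1$ and by $(1-\varrho)\theta$, respectively. The limit follows from Corollary~\ref{tauber}, the case $x=v=0$ being trivial. We turn to the uniform bound.

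In case (I), use $\oU_1\leq S$ and \eqref{tilt}. With $X(t)=W_1(t)+W_*(t)-t$,
\[
T_u(x,v)\leq\tE\int_0^\infty e^{-\theta X(t)}\ind_{\{X(t)>u-x-v\}}\dd t\leq Ce^{\theta(x+v-u)}.
\]
The last step holds because $X$ is a transient L\'evy process under $\tP$, so its mean time in a unit interval is uniformly bounded. Now compare with \eqref{HoLtail}.

In case (II), we smooth with the Fej\'er kernel
\[
F(y)=\int_{-\varepsilon}^\varepsilon(1-|t|/\varepsilon)e^{ity}\,\dd t,
\]
where $\varepsilon\leq1$ is small and fixed. It is non-negative, and bounded away from $0$ on $[0,1]$. Let $\mu$ be the measure whose transform is \eqref{tGreen}. Integrate \eqref{tGreen} along a vertical segment and let its abscissa increase to $\theta$. The singularity is integrable, so
\begin{equation}\label{fejer}
\int F(y-u)e^{\theta y}\mu(\dd y)=e^{\theta(x+v)}I_v(u-x)-I_0(u),
\end{equation}
where
\[
I_v(y)=\int_{-\varepsilon}^\varepsilon e^{-ity}f_v(t)\,\dd t,\qquad f_v(t)=(1-|t|/\varepsilon)e^{-\theta v}k_v(\theta+it).
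\]

For $a=\theta+it$ with $0<|t|\leq\varepsilon$, Lemma~\ref{root}.b gives a constant $c_0>0$ such that
\[
\Re\xi\leq\theta-c_0|t|^{1/2},\qquad|a-\xi|\geq c_0|t|^{1/2},\qquad|\xi'|\leq C|t|^{-1/2}.
\]
Since $v|t|^{1/2}e^{-c_0v|t|^{1/2}}$ is bounded, we deduce that, uniformly in $v$,
\[
|f_v(t)|\leq C|t|^{-1/2}e^{-c_0v|t|^{1/2}},\qquad|f_v'(t)|\leq C|t|^{-3/2}.
\]
The first bound gives $|I_v(y)|\leq C/(1+v)$. Splitting the integral at $|t|=1/|y|$ and integrating the outer part by parts gives $|I_v(y)|\leq C|y|^{-1/2}$. Hence $|I_v(y)|\leq C(1+v+|y|)^{-1/2}$.

Finally, $1+u\leq(1+v+|u-x|)(1+x/(1+v))$. So \eqref{fejer} yields
\[
\mu[u,u+1]\leq Ce^{\theta(x+v-u)}(1+u)^{-1/2}\Big(1+\frac x{1+v}\Big).
\]
Sum this bound over $u,u+1,u+2,\dots$ and compare with \eqref{HoLtail}. \qed

\section{Proof that $c=1/N$ for identical classes}\label{appC}

We work under $\tP$ in case (I) or (II). The classes are still identical, and every proper subset of them has load at most $1$. Ties do not occur, so the disjoint events $\cL_i$ have the same $\tP_0$-probability. We must show that their union has probability $1$. By L\'evy's zero--one law, it suffices to bound its probability below, uniformly in the initial state.

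By the law of large numbers, there is $K'$ such that, for each non-empty proper set $A$ of classes, with probability at least $1/2$,
\begin{equation}\label{margin}
\sum_{j\in A}W_j(t)-t<K'+\min_{j\notin A}W_j(t)\quad\text{for all }t\geq0.
\end{equation}
Suppose that at least two queues are non-empty. Let $A$ consist of the empty queues and the queue in service. With probability $e^{-(\lambda+\theta)K'}$, no job arrives during the next $K'$ units of time. In that case either all queues of $A$ become empty, or their total work falls at least $K'$ below each other workload. In the second situation, restart the input. On the event \eqref{margin}, the server stays within $A$ until all its queues are empty, and this takes a finite time because their load is at most $1$.

So the number of empty queues increases with probability bounded below. Repeating the argument, we reach, with probability bounded below, a state in which all queues except possibly one, say queue $i$, are empty. With probability bounded below, queue $i$ then receives more than $K+1$ units of work in one unit of time while the others receive none. From there, $\cL_i$ has probability at least $1/2$ by the argument for \eqref{escape}. \qed

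\end{document}
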